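# Self-Training on Noisy Predictions Gives Constant-Factor Approximations for Boolean Min-2-CSPs and Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Unique Games Conjecture, Min-UnCut, Min-2CNF-Deletion and the minimization version of Unique Games have no constant-factor approximation. We show that weak predictions of a good solution remove this barrier on all instances. Suppose each variable comes with an independent guess that is correct with probability $(1+\varepsilon)/2$. We give a polynomial-time $O(\sqrt{\log(2/\varepsilon)})$-approximation for every weighted Boolean Min-2-CSP. If the guesses have unknown accuracies that are only bounded below by $(1+\varepsilon)/2$, the ratio is $O(1/\varepsilon)$. For Unique Games, revealing a random $\varepsilon$ fraction of the labels gives ratio $O(\log(2/\varepsilon))$ over every alphabet. The algorithms are based on self-training: under expansion, fitting pseudolabels with a consistency regularizer reduces the error by a constant factor. We do not assume expansion, because a certificate of its failure can be rounded to make the same progress.

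## 1 Introduction

A learned model can often guess the solution of a hard optimization problem slightly better than chance. Cohen-Addad et al. (2024) and Ghoshal et al. (2025) showed that such guesses can overcome hardness of approximation. With predictions of bias $\varepsilon$, one can beat the Goemans–Williamson ratio for Max-Cut by $\widetilde\Omega(\varepsilon^4)$, and one can nearly solve instances whose degrees are much larger than $1/\varepsilon^2$.

These guarantees lose a fraction of the *total* constraint weight. They give no approximation ratio for minimizing the *violated* weight, which may be far smaller. Cohen-Addad et al. ask whether predictions also help for the minimization versions of 2-CSPs. Without predictions, the ratio for Boolean variables is $O(\sqrt{\log n})$ (Agarwal et al., 2005), and the Unique Games Conjecture rules out every constant (Khot, 2002; Khot et al., 2007).

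This paper answers the question for all Boolean 2-CSPs and for Unique Games, when the predictions are mutually independent. To our knowledge, these are the first ratios independent of $n$ for these problems in this model.

Our starting point is the analysis of self-training by Wei et al. (2021). They train a student to agree with pseudolabels and to be consistent on neighboring inputs. If small sets expand, the student's error is at most a fraction of the teacher's error plus a multiple of the inconsistency of the ground truth. We let the constraints of the instance play the role of input consistency. From any assignment $x$ we produce an assignment $x'$ with

$$\mathbb E\,\mathrm{cost}(x')\le(1-\Omega(1))\,\mathrm{cost}(x)+O\big(\sqrt{\log(2/\varepsilon)}\big)\,\mathrm{cost}(x^\star),\tag{1.1}$$

where $x^\star$ is the assignment being predicted.

The intuition is as follows. Consider the variables in constraints that $x$ violates. If the instance expands around them, each is tied to many other variables, whose predictions can be averaged into a pseudolabel. Fitting these pseudolabels with a consistency regularizer improves $x$. If the instance does not expand, many of these variables are tied to only $\mathrm{poly}(1/\varepsilon)$ others. Classical rounding then behaves as it would on an instance of that size. To iterate (1.1) with a single set of predictions, we give each round its own heavily randomized copy.

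Our contributions are: 1) an $O(\sqrt{\log(2/\varepsilon)})$-approximation for all Boolean Min-2-CSPs, and a constant ratio when the accuracies are unequal and unknown (Theorem 3.7); 2) a reduction showing that a better dependence on $\varepsilon$ would improve on $O(\sqrt{\log n})$ without predictions (Proposition 3.8); and 3) ratios independent of $n$ for Unique Games (Theorem 4.4).

### 1.1 Additional related work

Cohen-Addad et al. (2024) and Ghoshal et al. (2025) average predictions over graph neighbors, which requires large degrees. Bampis et al. (2024) treat dense instances. We choose the voters by convex duality, and they may be far away in the graph. The results of Cohen-Addad et al. need only pairwise independence, whereas ours use mutual independence. Andersen and Lang (2008) improve a proposed graph cut using flows.

The Boolean non-expanding case uses known rounding tools. These are the structure theorem of Arora et al. (2009) and Lee (2005), and its symmetric and directed forms due to Agarwal et al. (2005). Manurangsi and Trevisan (2018) observed that the loss in that theorem depends only on the number of points in a small ball. They arranged for small balls by conditioning in exponential time. We prove the weighted version we need, following the argument in the notes of Barak and Steurer (2016). Our split into two cases is also related to global correlation rounding (Barak et al., 2011).

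For Unique Games we use spreading metrics (Even et al., 1999), the random partition of Călinescu et al. (2005), and the $O(\log n)$-approximation of Gupta and Talwar (2006). Adding noise so that data can be reused adaptively is an idea of Dwork et al. (2015). Our randomizer for large alphabets is in the style of Bassily and Smith (2015).

## 2 Preliminaries and notations

An instance has $n$ variables and constraints with positive integer weights of total $W$. We write $\mathrm{cost}(x)$ for the weight violated by $x$. We fix an unknown assignment $x^\star$, not necessarily optimal, and put $c^\star=\mathrm{cost}(x^\star)$.

In a **Boolean 2-CSP**, $x\in\{\pm1\}^n$ and each constraint involves at most two variables. Replace each constraint by one clause for each assignment that falsifies it. This preserves the cost of every $x$. We may therefore assume that the constraints are clauses $a\vee b$ of weight $w_{ab}$, where $a,b\in\{\pm1,\dots,\pm n\}$ are literals, possibly equal. For any vector $t\in\mathbb R^n$ we put $t_{-i}=-t_i$.

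In a **unique game**, $x\in[q]^n$. Each edge $e=(u,v)$ of a graph has a weight $w_e$ and requires $x_v=\pi_e(x_u)$ for a permutation $\pi_e$.

**Predictions.** Predictions are drawn once, independently across variables.

- *Boolean $(\varepsilon,\Lambda)$-predictions* are signs $Y_j$ with $\mathbb EY_j=\varepsilon_jx_j^\star$ and $\varepsilon\le\varepsilon_j\le\Lambda\varepsilon$. The algorithm knows $\varepsilon\in(0,1]$ and $\Lambda\in[1,1/\varepsilon]$, but not the $\varepsilon_j$. The standard model has $\Lambda=1$.
- *Noisy $\varepsilon$-predictions* over $[q]$ equal $x_v^\star$ with probability $\varepsilon$ and are otherwise uniform.
- *Partial $\varepsilon$-predictions* reveal $x_v^\star$ with probability $\varepsilon$ and otherwise reveal nothing.

**Partial assignments.** Given a current assignment $x$, put $M=\mathrm{cost}(x)$. Each constraint violated by $x$ gives half its weight to each of its two variable occurrences. This defines a measure $\mu$ on the variables with total mass $M$. We assume $M>0$, since otherwise we can keep $x$.

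A partial assignment $\rho$ *exposes* a constraint if it assigns one of its variables without guaranteeing that the constraint is satisfied. The consistency loss $R(\rho)$ is the exposed weight. Let $x\triangleleft\rho$ denote $x$ overwritten by $\rho$.

**Lemma 2.1.** $\mathrm{cost}(x\triangleleft\rho)\le M-\mu(\operatorname{dom}\rho)+R(\rho)$.

*Proof.* A constraint violated by $x\triangleleft\rho$ is either exposed, or is untouched by $\rho$ and violated by $x$. The touched constraints violated by $x$ have weight at least $\mu(\operatorname{dom}\rho)$. ∎

## 3 Expansion property and guarantees for Boolean constraints

We first analyze one round. It receives independent signs $Z_j$ with

$$\mathbb EZ_j=\gamma_jx_j^\star,\qquad \beta\gamma\le\gamma_j\le\gamma,\tag{3.1}$$

where $\beta,\gamma\in(0,1]$ are known. The current assignment $x$ is fixed. We set

$$K=\lceil100/(\beta\gamma)^2\rceil,\qquad H=\lceil\sqrt{\beta\ln K}\,\rceil,\qquad\lambda=2^{20}H.$$

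### 3.1 Expansion property

The standard relaxation has a unit vector $v_\top$ and unit vectors $v_a=-v_{-a}$ for the literals. Write $X_{ab}=\langle v_a,v_b\rangle$. Let $\mathcal X$ be the set of such Gram matrices satisfying

$$1+X_{ab}+X_{bc}+X_{ac}\ge0$$

whenever each of $a,b,c$ is a literal or $\top$. For literals, define

$$d(a,b)=\|v_a-v_b\|^2,\qquad \delta(a,b)=\tfrac14(1+X_{\top a}-X_{\top b}-X_{ab}).$$

The constraints imply that $d$ and $\delta$ are nonnegative and satisfy the triangle inequality. Also $\delta(a,a)=0$ and $\delta(a,b)=\delta(-b,-a)$. The relaxed cost is

$$\mathrm{sdp}(X)=\sum_{a\vee b}w_{ab}\,\delta(-a,b).$$

The matrix $X^\star$ given by $v_a=x_a^\star v_\top$ lies in $\mathcal X$ and has $\mathrm{sdp}(X^\star)=c^\star$.

A *voting matrix* is a matrix $A\in\mathbb R^{n\times n}$ with $\sum_j|A_{ij}|\le1$ and $|A_{ij}|\le1/K$. Row $i$ is a signed neighborhood of variable $i$ in which no single neighbor has much weight. Define

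$$\Phi(A,X)=\sum_i\mu_i\sum_j\Big(\frac{1+\beta}2A_{ij}X_{ij}-\frac{1-\beta}2|A_{ij}|\Big).$$

This measures how well variables agree with their neighborhoods, with a discount for the unknown accuracies.

**Definition 3.1 (Expansion).** A voting matrix $A$ *witnesses expansion* if

$$\Phi(A,X)+\lambda\,\mathrm{sdp}(X)\ge\beta M/5\qquad\text{for all }X\in\mathcal X.$$

Thus any solution that is consistent on the constraints must also be correlated across large neighborhoods. The next example relates this to expansion of small sets.

**Example 3.2.** Suppose all constraints are equalities. Suppose also that removing weight less than $\beta M/(5\lambda)$ splits the graph into parts of size at most $K/10$. Give each part an independent random sign, and let $X$ be the resulting moment matrix. Then $\Phi(A,X)\le\beta M/10$ for every $A$, and $\lambda\,\mathrm{sdp}(X)<\beta M/10$. So no witness exists.

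An arbitrary instance need not expand, but we can always find a witness or an obstruction.

**Lemma 3.3.** In polynomial time one can find either a witness of expansion, or an $X\in\mathcal X$ such that

$$\Phi(A,X)+\lambda\,\mathrm{sdp}(X)\le\beta M/4\qquad\text{for all voting matrices }A.\tag{3.2}$$

### 3.2 Guarantees for one round of self-training

Given a witness $A$, form the soft pseudolabels $s_i=\gamma^{-1}\sum_jA_{ij}Z_j$. The student solves the linear program

$$\max_{t\in[-1,1]^n}\ \sum_i\mu_is_it_i-L(t),\qquad L(t)=2\sum_{a\vee b}w_{ab}(-t_a-t_b)_+.\tag{3.3}$$

The first term fits the pseudolabels and the second regularizes consistency. Draw $\theta$ uniformly from $(0,1)$. Let $\rho$ assign $\operatorname{sign}(t_i)$ to each $i$ with $|t_i|>\theta$.

**Lemma 3.4.** If $A$ witnesses expansion, then

$$\mathbb E[\mu(\operatorname{dom}\rho)-R(\rho)]\ge\beta M/10-(\lambda+4)c^\star.$$

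The other case needs no predictions.

**Lemma 3.5.** Given $X$ satisfying (3.2), one can sample in polynomial time a partial assignment $\rho$ with

$$\mathbb E[\mu(\operatorname{dom}\rho)-R(\rho)]\ge M/80.$$

Appendix A proves Lemmas 3.3–3.5. Together with Lemma 2.1, they give the following bound for $x'=x\triangleleft\rho$.

**Theorem 3.6.** Given $x$ and signs satisfying (3.1), a polynomial-time algorithm outputs $x'$ with

$$\mathbb E\,\mathrm{cost}(x')\le(1-\beta/80)\,\mathrm{cost}(x)+2^{21}H\,c^\star.$$

### 3.3 Guarantees from a single set of predictions

After one round, the current assignment depends on the predictions, so we cannot simply reuse them. We number the rounds backwards and give round $r$ a copy whose bias is reduced by a factor of order $\varepsilon/r^2$. Early rounds receive very weak predictions. This costs little, because the loss depends only logarithmically on the bias and later rounds shrink it geometrically. Appendix C.1 proves the resulting theorem.

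**Theorem 3.7.** Given any weighted Boolean 2-CSP and $(\varepsilon,\Lambda)$-predictions of $x^\star$, a randomized algorithm outputs $\widehat x$ with

$$\mathbb E\,\mathrm{cost}(\widehat x)\le O\Big(\Lambda+\sqrt{\Lambda\log(2/\varepsilon)}\Big)\cdot\mathrm{cost}(x^\star).$$

It runs in time polynomial in the input length and $\Lambda$. The expectation is over the predictions and the algorithm's coins.

Taking $\Lambda=1$ gives $O(\sqrt{\log(2/\varepsilon)})$. Taking $\Lambda=1/\varepsilon$ gives $O(1/\varepsilon)$ with no upper bound on the accuracies.

For Max-Cut, if $x^\star$ cuts a $1-\eta$ fraction of the weight, then with $\Lambda=1$ we cut an expected fraction $1-O(\eta\sqrt{\log(2/\varepsilon)})$. Without predictions, $1-\Theta(\sqrt\eta)$ is optimal under the Unique Games Conjecture (Khot et al., 2007).

**Proposition 3.8.** Suppose an algorithm achieves expected ratio $\alpha$ in time $\tau$ from $(\varepsilon,1)$-predictions of an optimum. Then ratio $2\alpha$ is achievable without predictions, with constant probability, in time $(1+\varepsilon)^n\tau$ up to polynomial factors.

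*Proof.* By Markov's inequality, the algorithm achieves ratio $2\alpha$ with probability at least $1/2$. Each sign vector is at most $(1+\varepsilon)^n$ times as likely under the predictions as under the uniform distribution. So a run on uniform signs succeeds with probability at least $\frac12(1+\varepsilon)^{-n}$. Repeat and keep the best output. ∎

With $\varepsilon=1/n$, Theorem 3.7 therefore recovers the bound of Agarwal et al. (2005). For larger $\varepsilon$, it recovers the ratio $O(\sqrt{\log(2/\varepsilon)})$ in time $2^{O(\varepsilon n)}$ of Manurangsi and Trevisan (2018). Replacing our ratio by $o(\sqrt{\log(1/\varepsilon)})$ would improve both.

## 4 Denoising pseudolabels for Unique Games

In a unique game, predictions can be transported along paths. For a path $P$ starting at $v$, let $\operatorname{end}(P)$ be its last vertex. Let $\pi_P$ map a label of $v$ to the label it forces at $\operatorname{end}(P)$. Paths of length zero are allowed.

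A *$K$-spread flow* $f_v$ gives nonnegative weights to paths starting at $v$. Its total weight $|f_v|$ is at most $1$, and the weight ending at any one vertex is at most $1/K$. In this section $K\ge2$ is an integer and $\lambda=2^{12}(1+\ln 2K)$.

**Definition 4.1 (Flow expansion).** The game *expands* if there are $K$-spread flows $(f_v)$ with

$$\sum_v\mu_v|f_v|\ge\tfrac{15}{16}M,\qquad\sum_v\mu_v\sum_{P\ni e}f_v(P)\le\lambda w_e\quad\text{for every edge }e.$$

This is a multicommodity flow problem. We can decide it, and find the paths, in polynomial time.

A round receives random vectors $Z_u\in\mathbb R^q$ and computes the votes

$$s_v(a)=\sum_Pf_v(P)\,Z_{\operatorname{end}(P)}(\pi_P(a)).$$

Let $\bar s_v$ be the same sum with each $Z_u$ replaced by the indicator vector of $x_u^\star$. We call $(Z_u)$ *$K$-accurate* if $\mathbb E\|s_v-\bar s_v\|_\infty\le1/16$ for every $v$ and every fixed $K$-spread flow $f_v$.

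The pseudolabel of $v$ is $g_v=\arg\max_as_v(a)$. The student minimizes the following objective over probability vectors $t_v$ on $[q]$:

$$F(t)=2\sum_v\mu_v\big(1-t_v(g_v)\big)+2\sum_{e=(u,v)}w_e\sum_a\big|t_u(a)-t_v(\pi_e(a))\big|.\tag{4.1}$$

Draw $\theta$ uniformly from $(1/2,1)$. Let $\rho$ assign $a$ to $v$ whenever $t_v(a)>\theta$.

**Lemma 4.2.** If the game expands and $(Z_u)$ is $K$-accurate, then

$$\mathbb E\,\mathrm{cost}(x\triangleleft\rho)\le M/2+(4\lambda+4)c^\star.$$

**Lemma 4.3.** If the game does not expand, one can sample in polynomial time a partial assignment $\rho$ with

$$\mathbb E\,\mathrm{cost}(x\triangleleft\rho)\le\tfrac{63}{64}M+O(\log K)\,c^\star.$$

**Theorem 4.4.** For every weighted unique game, a randomized polynomial-time algorithm achieves expected cost at most

1. $O(\log(2/\varepsilon))\cdot\mathrm{cost}(x^\star)$ from partial $\varepsilon$-predictions, and
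2. $O(\log(2/\varepsilon)+\log\log 2q)\cdot\mathrm{cost}(x^\star)$ from noisy $\varepsilon$-predictions.

### 4.1 Proof sketch for Theorem 4.4

A path votes correctly unless it crosses an edge that $x^\star$ violates. By the congestion bound, such paths carry total weight at most $\lambda c^\star$. The pseudolabel error is therefore a small fraction of $M$ plus $O(\lambda c^\star)$. The objective (4.1) bounds the cost of the student, and its value at $x^\star$ is controlled by this error.

If the flows do not exist, duality gives small pieces that have little boundary and cover a constant fraction of $\mu$. We solve those pieces directly. Appendices B and C.2 give the full proof.

## 5 Conclusion

Denoising by expansion and consistency applies to worst-case instances, because failure of expansion also gives a way to make progress. It yields constant-factor approximations from predictions of any constant bias. Our analysis does not cover pairwise independent predictions. We also do not know whether the ratio $O(1/\varepsilon)$ for unequal accuracies, or the term $\log\log 2q$ for noisy Unique Games, can be improved.

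## A Proofs for Boolean constraints

### A.1 Proof of Lemma 3.3

The function $\Gamma(A,X)=\Phi(A,X)+\lambda\,\mathrm{sdp}(X)$ is continuous, concave in $A$ and affine in $X$. Both domains are compact and convex. The minimax theorem gives a common value

$$V=\max_A\min_X\Gamma(A,X)=\min_X\max_A\Gamma(A,X).$$

Both outer problems are convex programs. Their inner problems are a semidefinite program and a linear program, respectively. Solve both to additive error $\beta M/50$ by the ellipsoid method, obtaining $\widehat A$ and $\widehat X$.

If $\max_A\Gamma(A,\widehat X)\le\beta M/4$, return $\widehat X$. Otherwise

$$\min_X\Gamma(\widehat A,X)\ge\beta M/4-2\beta M/50\ge\beta M/5,$$

so $\widehat A$ is a witness. This computation does not use the signs $Z_j$. ∎

### A.2 Proof of Lemma 3.4

We first bound the quality of the pseudolabels. Let

$$m_i=\mathbb Es_i=\sum_jA_{ij}(\gamma_j/\gamma)x_j^\star.$$

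Then $|m_i|\le1$. By (3.1), $|\gamma_j/\gamma-\frac{1+\beta}2|\le\frac{1-\beta}2$. Applying Definition 3.1 to $X^\star$ therefore gives

$$\sum_i\mu_im_ix_i^\star\ge\Phi(A,X^\star)\ge\beta M/5-\lambda c^\star.\tag{A.1}$$

By independence, $\operatorname{Var}(s_i)\le\gamma^{-2}\sum_jA_{ij}^2\le1/(\gamma^2K)$. Hence

$$\mathbb E|s_i-m_i|\le\beta/10.\tag{A.2}$$

Now fix $Z$, and let $t$ solve (3.3). Variable $i$ is assigned with probability $|t_i|$. If $a\vee b$ is exposed, one literal is false and the other is not true. So $\theta\in[t_b,-t_a)\cup[t_a,-t_b)$, which has probability at most $2(-t_a-t_b)_+$. It follows that

$$\begin{aligned}
\mathbb E_\theta[\mu(\operatorname{dom}\rho)-R(\rho)]
&\ge\sum_i\mu_i|t_i|-L(t)\\
&\ge\sum_i\mu_is_it_i-L(t)-\sum_i\mu_i|s_i-m_i|\\
&\ge\sum_i\mu_is_ix_i^\star-4c^\star-\sum_i\mu_i|s_i-m_i|.
\end{aligned}$$

The second line uses $|m_i|\le1$ and $|t_i|\le1$. The third uses the optimality of $t$ and $L(x^\star)=4c^\star$. Take expectations over $Z$ and apply (A.1) and (A.2). ∎

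### A.3 Proof of Lemma 3.5

We use the following weighted, local form of the structure theorem credited in Section 1.1. Put $\Delta=\beta/(1600H)$.

**Lemma A.1.** Fix $X\in\mathcal X$. Let $U=-U$ be a set of literals, and let $\nu$ be a probability measure on $U$ with $\nu(a)=\nu(-a)$. Suppose each $a\in U$ has at most $K$ literals $b\in U$ with $d(a,b)\le\beta$. Then one can sample in polynomial time a set $S\subseteq U$ such that $\mathbb E\nu(S)\ge1/20$ and $d(a,-b)>\Delta$ for all $a,b\in S$.

*Proof.* Draw a standard Gaussian vector $g$, and let $U_g=\{a\in U:\langle g,v_a\rangle\ge1\}$. Then $\mathbb E\nu(U_g)\ge3/20$.

Join $a\in-U_g$ to $b\in U_g$ when $d(a,b)\le\Delta$. Build a maximal fractional matching $f_g$ with vertex capacities $\nu$, greedily, using a fixed order on unordered pairs. Every edge then has a saturated endpoint. Replacing $g$ by $-g$ exchanges the two sides of the same graph, so $f_{-g}(b,a)=f_g(a,b)$.

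Let $S$ consist of those $b\in U_g$ for which neither $b$ nor $-b$ is saturated. Maximality gives the required separation. Moreover $\nu(S)\ge\nu(U_g)-2|f_g|$, where $|f_g|$ is the total weight of the matching. It suffices to show that $\omega=\mathbb E|f_g|\le1/20$.

Suppose $\omega>1/20$. For integers $0\le r\le H$, define

$$G_{a,r}=\max\{\langle g,v_b-v_a\rangle:b\in U,\ d(a,b)\le r\Delta\}.$$

This function of $g$ is $\sqrt{r\Delta}$-Lipschitz. The Gaussian Poincaré inequality gives

$$\mathbb E|G_{a,r}-\mathbb EG_{a,r}|\le\sqrt{H\Delta}\le1/40.\tag{A.3}$$

Let $\mathrm{out}_a=\sum_bf_g(a,b)$ and $\mathrm{in}_a=\sum_bf_g(b,a)$. Both lie in $[0,\nu(a)]$. By the symmetry $g\mapsto-g$, they have the same mean $p_a$, and $\sum_ap_a=\omega$.

If $f_g(a,b)>0$, then $\langle g,v_b-v_a\rangle\ge2$ and $d(a,b)\le\Delta$. The triangle inequality for $d$ gives $G_{a,r+1}\ge G_{b,r}+2$ for $r<H$. Summing with weights $f_g(a,b)$,

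$$\sum_a\mathrm{out}_a\,G_{a,r+1}\ge\sum_a\mathrm{in}_a\,G_{a,r}+2|f_g|.$$

Take expectations. By (A.3), replacing each $G$ by its mean changes each of the two sums by at most $1/40$. Thus

$$\sum_ap_a\,\mathbb EG_{a,r+1}\ge\sum_ap_a\,\mathbb EG_{a,r}+2\omega-\tfrac1{20}\ge\sum_ap_a\,\mathbb EG_{a,r}+\omega.$$

Since $G_{a,0}=0$, we get $\sum_ap_a\,\mathbb EG_{a,H}\ge H\omega$. So $\mathbb EG_{a,H}\ge H$ for some $a$.

But $G_{a,H}$ is a maximum of at most $K$ centered Gaussians, each of variance at most $\beta/1600$. Hence $\mathbb EG_{a,H}\le\sqrt{\beta\ln K/800}<H$, a contradiction. ∎

*Proof of Lemma 3.5.* Taking $A=0$ in (3.2) gives $\mathrm{sdp}(X)\le\beta M/(4\lambda)$.

Call variable $i$ *crowded* if at least $K$ variables $j$ have $|X_{ij}|\ge1/(1+\beta)$. In each crowded row, put $A_{ij}=\operatorname{sign}(X_{ij})/K$ on $K$ such entries. Set all other entries to zero. A crowded row contributes at least $\mu_i\beta/2$ to $\Phi(A,X)$. By (3.2), the set $I$ of uncrowded variables has $\mu(I)\ge M/2$.

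Let $U$ be the set of literals of $I$, and put $\nu(\pm i)=\mu_i/(2\mu(I))$. If $d(a,b)\le\beta$, then $X_{ab}\ge1-\beta/2\ge1/(1+\beta)$. For a given $a$, at most one literal $b$ of each variable can satisfy this. So Lemma A.1 applies and gives a set $S$.

Let $S'$ be the heavier under $\nu$ of the two sets

$$\{a\in S:X_{\top a}\ge0\},\qquad\{a\in-S:X_{\top a}\ge0\}.$$

Then $\nu(S')\ge\nu(S)/2$. For all $a,b\in S'$,

$$\delta(a,-b)=\tfrac18d(a,-b)+\tfrac14(X_{\top a}+X_{\top b})>\Delta/8.\tag{A.4}$$

Draw $\theta$ uniformly from $[0,\Delta/16]$. Let $B$ be the set of all literals $b$ with $\delta(a,b)\le\theta$ for some $a\in S'$. If both $b$ and $-b$ belonged to $B$, there would be $a,a'\in S'$ with

$$\delta(a,-a')\le\delta(a,b)+\delta(b,-a')=\delta(a,b)+\delta(a',-b)\le\Delta/8,$$

contradicting (A.4). We can therefore let $\rho$ make exactly the literals in $B$ true. Since $S'\subseteq B$,

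$$\mathbb E\mu(\operatorname{dom}\rho)\ge2\mu(I)\,\mathbb E\nu(S')\ge M/40.$$

A clause $a\vee b$ is exposed only if $-a\in B$ and $b\notin B$, or $-b\in B$ and $a\notin B$. By the triangle inequality for $\delta$, each event has probability at most $16\,\delta(-a,b)/\Delta$. Hence

$$\mathbb ER(\rho)\le\frac{32\,\mathrm{sdp}(X)}\Delta\le\frac{12800H}{\lambda}M\le\frac M{80}.$$

Subtracting proves the lemma. ∎

## B Proofs for Unique Games

### B.1 Proof of Lemma 4.2

Let $\phi_v$ be the weight in $f_v$ of paths whose edges are all satisfied by $x^\star$. Definition 4.1 gives

$$\sum_v\mu_v(1-\phi_v)\le M/16+\lambda c^\star.$$

The vector $\bar s_v$ is nonnegative, has sum at most $1$, and satisfies $\bar s_v(x_v^\star)\ge\phi_v$. If $g_v\ne x_v^\star$, then

$$2\|s_v-\bar s_v\|_\infty\ge\bar s_v(x_v^\star)-\bar s_v(g_v)\ge2\phi_v-1.$$

Thus $\mathbf 1(g_v\ne x_v^\star)\le2(1-\phi_v)+2\|s_v-\bar s_v\|_\infty$. By $K$-accuracy,

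$$\mathbb E\,\mu\{v:g_v\ne x_v^\star\}\le M/4+2\lambda c^\star.\tag{B.1}$$

Now fix $Z$, and let $t$ minimize (4.1). Since $\theta>1/2$, each vertex receives at most one label. Vertex $v$ is unassigned with probability at most $2(1-t_v(g_v))$. An edge $e=(u,v)$ is exposed only if $\theta$ lies between $t_u(a)$ and $t_v(\pi_e(a))$ for some $a$. This has probability at most $2\sum_a|t_u(a)-t_v(\pi_e(a))|$.

By Lemma 2.1, and by comparing $t$ with the indicator vectors of $x^\star$,

$$\mathbb E_\theta\,\mathrm{cost}(x\triangleleft\rho)\le F(t)\le2\mu\{v:g_v\ne x_v^\star\}+4c^\star.$$

Apply (B.1). ∎

### B.2 Proof of Lemma 4.3

We use the theorem of Gupta and Talwar (2006). For a weighted unique game on $k$ vertices, over any alphabet, a polynomial-time algorithm finds an assignment whose expected violated weight is $O(\log k)$ times the minimum.

Consider maximizing $\sum_v\mu_v|f_v|$ subject to the edge constraints of Definition 4.1. The optimum is less than $15M/16$. Dualizing those constraints gives efficiently computable lengths $\ell_e\ge0$ with

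$$\lambda\sum_ew_e\ell_e+\sum_v\mu_vN_v<\tfrac{15}{16}M,\qquad N_v=\max_{f_v}\sum_Pf_v(P)\big(1-\ell(P)\big).$$

The maximum is over $K$-spread flows, and $\ell(P)$ is the length of $P$. Since $N_v\ge0$, we have $\sum_ew_e\ell_e\le M/\lambda$.

Use the shortest-path distance defined by $\ell$. If at least $K$ vertices lie within distance $1/32$ of $v$, then $N_v\ge31/32$. Such vertices have total mass at most $30M/31$. The set $I$ of remaining vertices therefore has $\mu(I)\ge M/32$.

Draw a radius uniformly from $[0,1/64]$, and order $I$ uniformly at random. Each center in $I$, in turn, takes all remaining vertices within that radius as a piece. The pieces cover $I$, and each has fewer than $K$ vertices.

Fix an edge $e$. The centers within $1/64$ of a given endpoint are within $1/32$ of one another, so there are fewer than $K$ of them. Hence fewer than $2K$ centers can reach $e$. Sort them by their distance to the nearer endpoint.

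Suppose $e$ leaves a piece. Then the first center to take an endpoint of $e$ takes exactly one. If this is the $j$th center, the radius lies between its distances to the two endpoints, which has probability at most $64\ell_e$. That center must also precede the $j-1$ closer centers in the random order, which independently has probability $1/j$. So the expected weight of edges leaving pieces is at most

$$64(1+\ln2K)\sum_ew_e\ell_e\le M/64.$$

Run the Gupta–Talwar algorithm inside each piece, and let $\rho$ be the union of the outputs. The optima of the pieces sum to at most $c^\star$. By Lemma 2.1,

$$\mathbb E\,\mathrm{cost}(x\triangleleft\rho)\le M-M/32+M/64+O(\log K)\,c^\star.\qquad\blacksquare$$

## C End-to-end guarantees

Satisfiability of 2CNF formulas and of unique games can be decided in polynomial time. If the instance is satisfiable, we output a satisfying assignment. We may therefore assume $c^\star\ge1$.

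Start from any assignment and run rounds $r=T,T-1,\dots,1$. Suppose that, conditionally on the earlier rounds, round $r$ satisfies

$$\mathbb E\,\mathrm{cost}(x')\le(1-p)\,\mathrm{cost}(x)+C_rc^\star.$$

For $T=\lceil p^{-1}\ln 2W\rceil$, we have $(1-p)^TW\le1\le c^\star$. The final assignment then satisfies

$$\mathbb E\,\mathrm{cost}(\widehat x)\le\Big(1+\sum_{r\ge1}(1-p)^{r-1}C_r\Big)c^\star.\tag{C.1}$$

Each round sees the predictions only through its own copy, constructed below.

### C.1 Proof of Theorem 3.7

Let $\kappa_r=\varepsilon/(8r^2)$, so $\sum_r\kappa_r\le\varepsilon/4$. Round $r$ receives $Z_j^{(r)}=\xi_j^{(r)}Y_j$, where the $\xi_j^{(r)}$ are independent signs with mean $\kappa_r$.

Condition on the copies and rounding coins of all earlier rounds. This fixes the current assignment. The $Y_j$ remain independent, because both their prior and the likelihood of the copies factor over $j$.

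Let $\varepsilon_j'$ be the conditional mean of $x_j^\star Y_j$. If $\varepsilon_j=1$, then $\varepsilon_j'=1$. Otherwise Bayes' rule gives

$$\operatorname{artanh}\varepsilon_j'=\operatorname{artanh}\varepsilon_j+\sum_{r<r'\le T}x_j^\star Z_j^{(r')}\operatorname{artanh}\kappa_{r'}.$$

The function $\tanh$ is $1$-Lipschitz, and $\operatorname{artanh}\kappa\le2\kappa$ for $\kappa\le1/2$. So $|\varepsilon_j'-\varepsilon_j|\le\varepsilon/2$, and hence $\varepsilon_j'\in[\varepsilon/2,3\Lambda\varepsilon/2]$.

Thus (3.1) holds conditionally, with $\beta=1/(3\Lambda)$ and $\gamma=3\Lambda\varepsilon\kappa_r/2$. Since $\beta\gamma=\varepsilon^2/(16r^2)$, we have $\ln K=O(\log(2r/\varepsilon))$. Theorem 3.6 gives (C.1) with

$$p=\beta/80,\qquad C_r=O\Big(1+\sqrt{\beta\log(2r/\varepsilon)}\Big).$$

The weights $p(1-p)^{r-1}$ form a distribution with mean $1/p$. By Jensen's inequality,

$$\sum_r(1-p)^{r-1}C_r=O\Big(\frac1p\Big(1+\sqrt{\beta\log\frac2{p\varepsilon}}\Big)\Big).$$

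Finally, $1/p=240\Lambda\le240/\varepsilon$. So the right side is $O\big(\Lambda+\sqrt{\Lambda\log(2/\varepsilon)}\big)$. ∎

### C.2 Proof of Theorem 4.4

Let $\kappa_r=\varepsilon/(512r^2)$, so $\sum_r\kappa_r\le\varepsilon/256$. We construct vectors that are $K_r$-accurate conditionally on the earlier rounds. For a $K$-spread flow $f_v$, let $f_{vu}$ be its weight ending at $u$. Then $\sum_uf_{vu}^2\le1/K$.

**Partial predictions.** Let $J\subseteq[T]$ contain each $r$ independently with probability $\kappa_r$. Put $p_0=\Pr(J\ne\emptyset)\le\varepsilon$. If $x_u^\star$ is revealed, then with probability $p_0/\varepsilon$ draw $J_u$ from the law of $J$ conditioned on being nonempty. In all other cases put $J_u=\emptyset$.

The sets $J_u$ are independent copies of $J$. Round $r$ receives

$$Z_u(a)=\kappa_r^{-1}\,\mathbf 1(r\in J_u)\,\mathbf 1(a=x_u^\star).$$

These vectors are independent across vertices and rounds. We have $\mathbb Es_v=\bar s_v$ and

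$$\mathbb E\|s_v-\bar s_v\|_2^2\le\sum_uf_{vu}^2/\kappa_r\le1/(K\kappa_r).$$

So they are $K_r$-accurate for $K_r=\lceil256/\kappa_r\rceil$.

**Noisy predictions.** In round $r$, for each $u$, draw a fresh uniform function $h_u:[q]\to\{\pm1\}$ and a fresh sign $\xi_u$ of mean $\kappa_r$. The round sees only $h_u$ and $b_u=\xi_uh_u(Y_u)$. It uses

$$Z_u(a)=\frac1\varepsilon\Big(\frac{b_uh_u(a)}{\kappa_r}-\frac{1-\varepsilon}q\Big).$$

As before, the $Y_u$ are independent given the earlier rounds. As $Y_u$ varies, the likelihood of its copy in round $r'$ changes by a factor of at most $(1+\kappa_{r'})/(1-\kappa_{r'})\le e^{4\kappa_{r'}}$. So each conditional probability $\Pr(Y_u=a)$ differs from its prior value by at most $e^{\varepsilon/64}-1\le\varepsilon/32$.

That prior value is $\varepsilon\mathbf 1(a=x_u^\star)+(1-\varepsilon)/q$. Also $\mathbb E[b_uh_u(a)\mid Y_u]=\kappa_r\mathbf 1(Y_u=a)$. Hence, conditionally on the earlier rounds,

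$$\|\mathbb Es_v-\bar s_v\|_\infty\le1/32.$$

Up to a deterministic shift, $s_v(a)$ is a sum of independent terms, one for each $u$, bounded in absolute value by $f_{vu}/(\varepsilon\kappa_r)$. Hoeffding's lemma and the subgaussian maximal inequality give

$$\mathbb E\|s_v-\mathbb Es_v\|_\infty\le\frac1{\varepsilon\kappa_r}\sqrt{\frac{2\ln2q}K}.$$

This is at most $1/32$ for $K_r=\lceil2048\ln(2q)/(\varepsilon\kappa_r)^2\rceil$. So the vectors are $K_r$-accurate.

**Combining the rounds.** Lemmas 4.2 and 4.3 give (C.1) with $p=1/64$ and $C_r=O(\log K_r)$. For partial predictions, $C_r=O(\log(2r/\varepsilon))$. For noisy predictions, $C_r=O(\log(2r/\varepsilon)+\log\log2q)$. Summing against the geometric weights proves both bounds. ∎
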